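# A short convergence proof of the modified BAS iteration method for absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a short proof of the convergence theorem of Li and Yong for the modified block-diagonal and anti-block-diagonal splitting (MBAS) method for the absolute value equation $Ax-|x|=b$. If $\alpha\ge0$, $\alpha I+A$ is nonsingular and $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$, then two inequalities show that one MBAS step, with signs taken at the newest iterate, is a contraction in the norm $\max\{\|x\|,\|y\|\}$. Unique solvability, global convergence and an error bound follow at once. The proof needs no comparison matrix, eigenvalues or root criterion.

**Keywords:** absolute value equation; MBAS iteration method; block maximum norm; contraction; convergence

**Mathematics Subject Classification:** 65F10, 65H10

## 1. Introduction

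With the auxiliary vector $y=|x|$, the absolute value equation (AVE)

$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1.1}$$

takes the two-by-two block form

$$\begin{bmatrix}A&-I\\-D(x)&I\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad D(x)=\operatorname{diag}(\operatorname{sign}(x)). \tag{1.2}$$

Li and Wu [1] split this block matrix to obtain the block-diagonal and anti-block-diagonal splitting (BAS) method. Li and Yong [2] then inserted the newest value of $x$ into the update of $y$, which gives the following scheme.

**The MBAS iteration method:** Fix $\alpha\ge0$ such that $\alpha I+A$ is nonsingular. Starting from any $x^{(0)},y^{(0)}\in\mathbb R^n$, set

$$\begin{cases}x^{(k+1)}=(\alpha I+A)^{-1}(\alpha x^{(k)}+y^{(k)}+b),\\[1mm] y^{(k+1)}=\dfrac{|x^{(k+1)}|+\alpha y^{(k)}}{1+\alpha},\end{cases}\qquad k=0,1,\ldots. \tag{1.3}$$

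In [2], the term $|x^{(k+1)}|$ is written $\hat Dx^{(k+1)}$, with no iteration index on the sign matrix $\hat D$. We take $\hat D=D(x^{(k+1)})$, as in the SOR-like method. Other readings are discussed in Remark 2.3 and Example 3.

Let $\|\cdot\|$ be the Euclidean norm and $\beta=\|(\alpha I+A)^{-1}\|$. The main result of [2], Theorem 2.2 there, states that the method converges if $A$ is nonsingular and

$$\alpha^2\beta<1+\alpha<\frac1\beta. \tag{1.4}$$

Its proof takes a solution of (1.2) as given and bounds the errors by powers of the comparison matrix

$$T=\begin{pmatrix}\alpha\beta&\beta\\ \frac{\alpha\beta}{1+\alpha}&\frac{\alpha+\beta}{1+\alpha}\end{pmatrix}.$$

It then computes the characteristic polynomial of $T$ and applies a criterion for the roots of a quadratic to lie in the unit disk.

The closest later work known to us is that of Li, Chen and Han [3] on the relaxed-based matrix splitting method of Song and Song [4]. That method reduces to (1.3) for the splitting $A=(\alpha I+A)-\alpha I$ and the relaxation parameter $1/(1+\alpha)$. In this case the conditions of [3, Corollary 2] are exactly (1.4), and that corollary also gives unique solvability. Its proof again uses a comparison matrix and the root criterion, with additional arguments for existence and uniqueness. The SOR-like method of Ke and Ma [5] is analyzed in the same way in [6].

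In this paper, we replace these steps by a direct contraction estimate. The tools are classical: block maximum norms are standard for Gauss–Seidel type iterations [7, Section 3.1], and Ke and Ma [5] already proved decrease of the error for their method in a weighted Euclidean norm of the pair $(x,y)$. Our contribution is the observation that, under (1.4), the unweighted maximum of the two block norms suffices for (1.3).

Section 2 contains the proof and its consequences. Section 3 gives three examples, and Section 4 concludes the paper.

## 2. Convergence of the MBAS method

On $\mathbb R^n\times\mathbb R^n$ we use the norm

$$\|(x,y)\|_{\max}=\max\{\|x\|,\|y\|\}.$$

We need only two standard facts. The first is $\big\||x|-|u|\big\|\le\|x-u\|$, which follows from the same inequality for each component. The second is Banach's fixed point theorem [8]: a map of a finite-dimensional normed space into itself with Lipschitz constant $r<1$ has exactly one fixed point, and each application of the map multiplies the distance to that point by at most $r$.

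**Theorem 2.1.** *Let $\alpha\ge0$, let $\alpha I+A$ be nonsingular, and put $\beta=\|(\alpha I+A)^{-1}\|$. Suppose that*

$$q:=(1+\alpha)\beta<1. \tag{2.1}$$

*Then, for every $b$, the AVE (1.1) has a unique solution $x^*$, and the MBAS iteration (1.3) converges to $(x^*,|x^*|)$ from every initial pair. More precisely, with $r=\frac{q+\alpha}{1+\alpha}<1$,*

$$\big\|(x^{(k)}-x^*,\,y^{(k)}-|x^*|)\big\|_{\max}\le r^k\,\big\|(x^{(0)}-x^*,\,y^{(0)}-|x^*|)\big\|_{\max}. \tag{2.2}$$

*Proof.* Let one step of (1.3) send $(x,y)$ to $(x',y')$ and $(u,v)$ to $(u',v')$, and put $d=\|(x-u,y-v)\|_{\max}$. Then

$$\|x'-u'\|\le\beta\big(\alpha\|x-u\|+\|y-v\|\big)\le qd,$$

$$\|y'-v'\|\le\frac{\|x'-u'\|+\alpha\|y-v\|}{1+\alpha}\le\frac{q+\alpha}{1+\alpha}\,d=rd.$$

Since $q\le r<1$, the step is a contraction with constant $r$. By (1.3), $(x,y)$ is a fixed point exactly when $Ax-y=b$ and $y=|x|$. Banach's theorem now gives all the assertions. □

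Condition (2.1) is the right-hand inequality of (1.4), so Theorem 2.1 contains [2, Theorem 2.2] in full. Banach's theorem is needed only to produce $x^*$. If a solution is taken as given, as in [2], the choice $(u,v)=(x^*,|x^*|)$ in the two inequalities yields (2.2) directly.

**Remark 2.2.** The other two hypotheses of [2, Theorem 2.2] follow from (2.1). Indeed, $\alpha^2\beta\le\alpha q<1+\alpha$, and

$$\|Ax\|\ge(\beta^{-1}-\alpha)\|x\|>\|x\|\qquad\text{for }x\ne0.$$

Thus the two theorems cover the same pairs $(A,\alpha)$. The last inequality also gives $\|A^{-1}\|<1$, a condition under which unique solvability was proved by Mangasarian and Meyer [9].

**Remark 2.3.** The error equation (2.3) of [2] treats $\hat D$ as one matrix common to the iteration and to the system (1.2), that is, $\hat D=D(x^*)$. The proof above covers this reading too. Replacing $|x'|$ by $D(x^*)x'$ preserves both inequalities, because $\|D(x^*)\|\le1$, and $(x^*,|x^*|)$ remains a fixed point.

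The two further convergence conditions of [2] are obtained by checking (2.1), the second with a strict inequality.

**Theorem 2.4.** *Let $A$ be symmetric with smallest eigenvalue $\lambda_{\min}>1$. Then the conclusions of Theorem 2.1 hold for every $\alpha\ge0$.*

*Proof.* The matrix $\alpha I+A$ is positive definite, and $q=(1+\alpha)/(\lambda_{\min}+\alpha)<1$. □

**Corollary 2.5.** *Let $A$ be nonsingular, $\alpha\ge0$ and $\|A^{-1}\|<1/(1+2\alpha)$. Then the conclusions of Theorem 2.1 hold.*

*Proof.* Put $c=\|A^{-1}\|^{-1}-\alpha$, so that $c>1+\alpha$. Since $\|(\alpha I+A)x\|\ge c\|x\|$ for all $x$, the matrix $\alpha I+A$ is nonsingular and $q\le(1+\alpha)/c<1$. □

In [2, Corollary 2.4], equality is allowed in the bound on $\|A^{-1}\|$. Example 2 shows that this fails for $\alpha=0$. We do not consider the case of equality with $\alpha>0$.

## 3. Examples

The following examples illustrate the error bound and the hypotheses. They can all be checked by hand.

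**Example 1.** Let $A=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{n\times n}$, the first test matrix of [2]. Since $\lambda_{\min}=4-2\cos\frac{\pi}{n+1}>2$, we have

$$r=\beta+\frac{\alpha}{1+\alpha}<\frac1{2+\alpha}+\frac{\alpha}{1+\alpha}.$$

For the value $\alpha=0.02$ used in [2], this gives $r<0.515$ for every $n$. In general, $r$ is the largest row sum of $T$. Hence (2.2) bounds the error at every step, while the spectral radius of $T$ may give a smaller asymptotic factor.

**Example 2.** Let $A=I$ and $b=(1,\ldots,1)^T$. Then $q=1$ for every $\alpha\ge0$. The AVE has no solution, because $x-|x|\le0$ componentwise. The iteration (1.3) cannot converge, since by continuity its limit would be a fixed point. Therefore (2.1) cannot be relaxed to $q\le1$ for any $\alpha\ge0$. For $\alpha=0$, this matrix also satisfies $\|A^{-1}\|=1/(1+2\alpha)$.

**Example 3.** Let $n=1$, $A=-3/2$, $b=-1$ and $\alpha=0$. Then $\beta=2/3$ and (1.4) holds. If the sign matrix were taken at the old iterate, $\hat D=D(x^{(k)})$, the scheme would be

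$$x^{(k+1)}=\tfrac23\big(1-y^{(k)}\big),\qquad y^{(k+1)}=\operatorname{sign}(x^{(k)})\,x^{(k+1)}.$$

This scheme has the cycle

$$\tfrac1{19}(22,22)\mapsto\tfrac1{19}(-2,-2)\mapsto\tfrac1{19}(14,-14)\mapsto\tfrac1{19}(22,22).$$

The convergence theorem is therefore false under that reading, which supports the choice made in (1.3).

## 4. Conclusions

In this paper, we have shown that the MBAS step (1.3) is a contraction in the block maximum norm whenever $\alpha\ge0$ and $(1+\alpha)\|(\alpha I+A)^{-1}\|<1$. This reduces the convergence theorem of Li and Yong to two applications of the triangle inequality. The same estimate yields the unique solvability of the AVE and an explicit linear error bound.
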